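# The likelihood ratio of the eigenvalue path in online covariance change point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral procedures for online covariance monitoring watch the eigenvalues of a sequential Fisher matrix with a frozen reference sample. We ask how much the entire path of these eigenvalues knows about a change of finite rank. For high-dimensional Gaussian data, we show that the likelihood ratio of the path converges to a geometric Brownian motion run on an explicit clock. Its logarithm is asymptotically a CUSUM of one-step eigenvalue statistics. This gives the exact power envelope of all spectral stopping rules. The clock explodes when the first outlier leaves the bulk. With a vanishing false alarm probability, no spectral rule can improve on this time to first order. At a fixed level, the likelihood ratio rule stops before it with probability tending to one. Some changes that the data reveal with certainty leave the path contiguous to its null law over an infinite horizon.

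## 1 Introduction

An online procedure should react quickly to a change while keeping the probability of a false alarm below a given level (Page, 1954; Chu et al., 1996). We consider independent centered Gaussian vectors $y_1,y_2,\dots\in\mathbb R^p$ and the hypotheses

$$H_0:\ \operatorname{Cov}(y_k)=\Sigma_0\ \text{ for all }k,\qquad H_1:\ \operatorname{Cov}(y_k)=\begin{cases}\Sigma_0,&k\le k^\star,\\ \Sigma_1,&k>k^\star.\end{cases}$$

Bao, Cheong, Li and Qiu (2026) freeze a reference sample of size $k_1<k^\star$ and follow the Fisher matrices

$$F_k=S_1^{-1}S_{2,k},\qquad S_1=\frac1{k_1}\sum_{l\le k_1}y_ly_l^\top,\qquad S_{2,k}=\frac1{k-k_1}\sum_{k_1<l\le k}y_ly_l^\top .$$

Their rule accumulates the differences $\operatorname{Tr}f(F_k)-\operatorname{Tr}f(F_{k-1})$. Their power analysis needs $\tau_1\neq1$ or $\tau_2\ne1$, where $\tau_m=\lim p^{-1}\operatorname{Tr}(\Sigma_0^{-1}\Sigma_1)^m$. A bounded change of finite rank, such as the arrival of a weak factor, has $\tau_1=\tau_2=1$.

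Whatever the test function, a rule of this kind sees the data only through the *eigenvalue path*, that is, the spectra of $F_{k_1+1},\dots,F_k$. When $k\asymp p$, the path consists of order $p^2$ numbers, as do the data. Can it reveal a finite-rank change before any eigenvalue leaves the bulk, and with what power?

For a single spectrum the answer is known. Outliers appear at the phase transition of Baik et al. (2005); see Wang and Yao (2017) for Fisher matrices. Below the transition, Onatski et al. (2013, 2014) found the limiting likelihood ratio of a sample covariance spectrum. Johnstone and Onatski (2020), the work closest to ours, did so for a Fisher matrix with one spike. Dobriban (2017) studied optimal linear statistics, and Perry et al. (2018) deduced contiguity of spectra from contiguity of the data.

In the online setting, Xie et al. (2020) analyzed a largest-eigenvalue chart and a subspace CUSUM for an emerging spike. Li and Li (2023) and Moen (2025) bounded delays in terms of the Frobenius and operator norms. Dörnemann et al. (2025) monitored Wigner matrices for a passage to the supercritical regime. In random matrix theory, the null path is a form of the Jacobi corners process (Borodin and Gorin, 2015; Gorin and Zhang, 2018). Multilevel limits of spiked corners processes are studied by Landon and Stojimirovic (2026). To our knowledge, the asymptotic likelihood ratio of the path has not been determined.

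We show that its logarithm at time $tp$ converges under $H_0$ to $\mathsf B(V(t))-V(t)/2$, where $\mathsf B$ is a standard Brownian motion and $V$ is the integral of an explicit rational function. The resulting contiguity cannot be inherited from the data, whose laws become singular strictly earlier (Remark 2.4).

The proof treats the direction of the change, written in the moving eigenbasis, as a hidden state. One step of the path shows the squared coordinates of the new observation in this basis but not their signs, so it carries information of order $1/p$. To find the constant we must filter the hidden state. We do this by revealing the path backwards in time. Conditioning eigenvectors on an eigenvalue trajectory is also the starting point of Bourgade and Yau (2017), although our argument uses entropy in place of their moment flow.

Section 2 states the results and Sections 3–6 prove them. Auxiliary facts and computations are collected in the appendices.

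**Notation.** We write $\mathbb P_0,\mathbb P_1$ for the laws under $H_0,H_1$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms. Positive constants $c,C$ do not depend on $p$ or $k$, and all $O(\cdot)$ and $o(\cdot)$ terms are uniform in $k$. A quantity is *negligible* if it is $O(p^{-N})$ for every $N$. The letter $D$ denotes a diagonal matrix of independent uniform signs, and $\mathbb E_D$ averages over it. The standard normal distribution function is $\Phi$.

## 2 Main Results

### 2.1 The likelihood ratio of the path

**Assumption A** (Finite-rank change). The observations are independent and centered Gaussian, with positive definite covariances. The eigenvalues of $\Sigma_0^{-1}\Sigma_1$ are $\sigma_1,\dots,\sigma_r,1,\dots,1$, where $r$ and $\sigma_i\in(0,\infty)\setminus\{1\}$ are fixed.

**Assumption B** (Scaling). As $p\to\infty$, we have $k_1/p\to t_1$ and $k^\star/p\to t^\star$, where $1<t_1<t^\star<\infty$.

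Let $\lambda_k=(\lambda_{k,1}\ge\dots\ge\lambda_{k,p})$ be the spectrum of $F_k$, with $\lambda_{k_1}=0$. Put

$$\mathcal E_k=\sigma(\lambda_l:l\le k),\qquad Z_k=\frac{d\mathbb P_1}{d\mathbb P_0}\Big|_{\mathcal E_k},\qquad s_k=\max(k/p,\,t^\star).$$

For $s>t_1$, set

$$c_1=\frac1{t_1},\qquad c_2=\frac1{s-t_1},\qquad \omega_\pm(s)=\frac{1\pm\sqrt{c_1+c_2-c_1c_2}}{1-c_1}.$$

The limiting spectral distribution $\mu_s$ of $F_{\lfloor sp\rfloor}$ has an atom $(1-1/c_2)_+$ at zero and the density

$$\frac{(1-c_1)\sqrt{(\omega_+^2-x)(x-\omega_-^2)}}{2\pi x(c_2+c_1x)},\qquad \omega_-^2\le x\le\omega_+^2 .$$

The convex hull of its support is $J_s=[\max(\omega_-,0)^2,\omega_+^2]$.

The monitoring sample mixes old and new observations. At time $sp$ with $s\ge t^\star$, the spikes are therefore diluted to

$$a_i(s)=1+(\sigma_i-1)\frac{s-t^\star}{s-t_1}.$$

Define the *critical time*

$$t_c=\inf\{s\ge t^\star:\ a_i(s)\notin(\omega_-(s),\omega_+(s))\text{ for some }i\}.$$

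The numbers $\omega_\pm$ are the roots of $Q_s(a,a)=0$, where

$$Q_s(a,b)=c_2+c_1ab-(a-1)(b-1).$$

Hence $t_c$ is the first $s>t^\star$ at which, for some $i$,

$$(\sigma_i-1)^2(s-t^\star)^2\ \ge\ s-t_1+\frac{\{t^\star-t_1+\sigma_i(s-t^\star)\}^2}{t_1}.\tag{2.1}$$

As $s$ grows, $a_i(s)$ moves monotonically from $1$ to $\sigma_i$, and $(\omega_-,\omega_+)$ shrinks. Thus $t_c=\infty$ exactly when every $\sigma_i$ lies in the closure of

$$\mathcal O=\Big(\frac1{1+\sqrt{c_1}},\ \frac1{1-\sqrt{c_1}}\Big).$$

We call a horizon $T$ *subcritical* if $t^\star<T<t_c$, or if $T=\infty$ and every $\sigma_i$ lies in $\mathcal O$.

Next we define the one-step statistic. Put $\rho_{k,j}=1+(k-k_1)\lambda_{k,j}/k_1$, and define $\zeta_{k,j}$ by the partial fraction expansion

$$\prod_{j=1}^p\frac{\rho_{k+1,j}-x}{\rho_{k,j}-x}=1+\sum_{j=1}^p\frac{\rho_{k,j}\,\zeta_{k,j}}{\rho_{k,j}-x}.\tag{2.2}$$

The left side is the exponential of a one-step difference of logarithmic linear spectral statistics. If zero is a multiple eigenvalue, (2.2) determines only the sum of the corresponding $\zeta_{k,j}$, and only this sum enters (2.3) below. Let

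$$\theta_i(s)=\frac{(\sigma_i-1)t^\star}{t^\star+\sigma_i(s-t^\star)},\qquad \eta_i(s)=\frac{(\sigma_i-1)t^\star-\sigma_i}{t^\star+\sigma_i(s-t^\star)},$$

$$\phi_{s,a}(x)=\frac{a(c_2+c_1x)}{a(a-1+c_2)+\{1-(1-c_1)a\}x},\qquad \psi_s=\sum_{i=1}^r\Big(\eta_i(s)\,\phi_{s,a_i(s)}+\frac1s\Big).$$

The function $\phi_{s,a}$ is defined by this formula on $J_s$ and extended to $\mathbb R$ by its values at the endpoints. The one-step score and its CUSUM are

$$\Delta_k=\frac1{2p}\sum_{j=1}^p\psi_{s_k}(\lambda_{k,j})\{(k-p-1)\zeta_{k,j}-1\},\qquad \Psi_k=\sum_{k^\star\le l<k}\Delta_l.\tag{2.3}$$

Finally, the clock is

$$V(t)=\frac12\sum_{i,i'=1}^r\int_{t^\star}^t\Big\{\Big(1-\frac1s\Big)\theta_i\theta_{i'}+\eta_i\eta_{i'}\frac{(a_i-1)(a_{i'}-1)}{Q_s(a_i,a_{i'})}\Big\}\,ds.\tag{2.4}$$

**Theorem 2.1** (Likelihood ratio of the path). *Let Assumptions A and B hold, and let $T\le\infty$ be subcritical. Then $V(T)<\infty$, and $\mathbb P_0$ and $\mathbb P_1$ are mutually contiguous on $\sigma(\lambda_k:k\le Tp)$. Under either law,*

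$$\sup_{k^\star\le k\le Tp}\Big|\log Z_k-\Psi_k+\tfrac12V(s_k)\Big|\to0\quad\text{in probability}.$$

*The process $(\Psi_{\lfloor tp\rfloor})_{t^\star\le t\le T}$ converges weakly, in the uniform norm, to $\mathsf B(V(t))$ under $\mathbb P_0$ and to $\mathsf B(V(t))+V(t)$ under $\mathbb P_1$.*

Section 3 contains the proof. As a check on (2.4), take $r=1$ and put $t^\star=t_1$, so that there is no dilution. The integral then equals

$$-\frac12\log\Big\{1-\frac{(\sigma_1-1)^2(c_1+c_2-c_1c_2)}{(c_2+c_1\sigma_1)^2}\Big\},\qquad c_2=\frac1{t-t_1}.$$

This is the variance that Johnstone and Onatski (2020) obtained for a single Fisher matrix by Laplace approximation of a contour integral.

### 2.2 Power and detection time

A *spectral rule* is a stopping time $\hat k$ of $(\mathcal E_k)$. It has *level* $\alpha$ if $\mathbb P_0(\hat k<\infty)\le\alpha$. The rules of Bao et al. (2026), with their fourth-moment parameter set to its Gaussian value, are spectral for every test function and weight.

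**Theorem 2.2** (Power envelope). *Under the conditions of Theorem 2.1, for every $\alpha\in(0,1)$,*

$$\sup_{\hat k}\ \mathbb P_1(\hat k\le Tp)\ \longrightarrow\ \Phi\big(\Phi^{-1}(\alpha)+\sqrt{V(T)}\big),$$

*where the supremum runs over spectral rules of level $\alpha$. For $T=\infty$, the event is read as $\{\hat k<\infty\}$.*

Now let monitoring start at a time $n\le k^\star$ with $\lim n/p>t_1$. Let $\hat k_{\rm out}$ be the first $k\ge n$ at which an eigenvalue of $F_k$ is farther than $\varepsilon_p$ from $J_{k/p}$, where $\varepsilon_p\to0$ slowly enough.

**Theorem 2.3** (Detection time). *Let Assumptions A and B hold, and suppose that $t_c<\infty$.*

*(i) If a spectral rule satisfies $\mathbb P_0(\hat k<\infty)\to0$, then $\mathbb P_1(\hat k\le tp)\to0$ for every $t<t_c$. The outlier rule satisfies $\mathbb P_0(\hat k_{\rm out}<\infty)\to0$, and $\hat k_{\rm out}/p\to t_c$ in $\mathbb P_1$-probability.*

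*(ii) We have $V(t)\to\infty$ as $t\uparrow t_c$. For fixed $\alpha\in(0,1)$, the rule $\hat k_\alpha=\inf\{k:Z_k\ge1/\alpha\}$ has level $\alpha$, and for $t^\star<t<t_c$,*

$$\mathbb P_1(\hat k_\alpha\le tp)\to\mathbb P\Big(\max_{u\le V(t)}\{\mathsf B(u)+u/2\}\ge\log(1/\alpha)\Big).$$

*In particular, $\mathbb P_1(k^\star<\hat k_\alpha<\hat k_{\rm out})\to1$.*

Both theorems are proved in Section 4.

**Remark 2.4** (The cost of freezing the reference). The right side of (2.1) is strictly decreasing in $t_1$. If $t_c<\infty$, an outlier rule that splits the same data at $t'p$, with $t_1<t'<t^\star$, therefore detects the change strictly before $t_c$ with vanishing errors. By Theorem 2.3(i), no processing of the original path can do so.

The loss can be permanent. Take $t_1=1.5$ and $t^\star=5$, the proportions in Figure 1 of Bao et al. (2026), and let the variance double in one direction. The outlier rule with $t'=4.5$ detects this change with probability tending to one. However, $2\in\mathcal O\approx(0.55,5.45)$. The first part of (2.4) contributes $\frac34+\frac12\log2$ to $V(\infty)$. The second contributes at most $0.27$, because $(a_1-1)^2/Q_s(a_1,a_1)\le0.6$. Thus no spectral rule of level $0.05$ has limiting power above $0.32$, however long it runs.

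**Remark 2.5** (Scope). As usual for a power envelope, the rules that attain it use the alternative, here $k^\star$ and the $\sigma_i$. The same is true of $\hat k_\alpha$. They need neither $\Sigma_0$ nor the directions of the change. We do not treat non-Gaussian data or the critical window around $t_c$.

## 3 Proof of Theorem 2.1

An invertible linear map of the data leaves the path unchanged. We may therefore take $\Sigma_0=I_p$ and $\Sigma_1=\operatorname{diag}(\Omega,I_{p-r})$, where $\Omega=\operatorname{diag}(\sigma_i)$. Put $K=\lfloor Tp\rfloor$ if $T<\infty$, and $K=p^{10}$ otherwise. In the latter case we compactify $[t^\star,T]$ by setting $c_2=0$ and $a_i=\sigma_i$ at $s=\infty$.

Let $W_k=\sum_{l\le k}y_ly_l^\top$. For $k\ge k_1$, choose $U_k$ such that

$$U_k^\top W_kU_k=I_p,\qquad U_k^\top W_{k_1}U_k=\operatorname{diag}(1/\rho_{k,j}).$$

The solutions form an orbit of a compact group. We choose $U_k$ uniformly on this orbit, independently for different $k$ given the data. With $\Pi$ the first $r$ columns of $I_p$, define

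$$z_k=U_k^\top y_{k+1},\qquad R_k=\Pi^\top W_k\Pi,\qquad v_k=U_k^{-1}\Pi R_k^{-1/2}.$$

The $p\times r$ matrix $v_k$ is the hidden state. Its columns are orthonormal, and we write $v_{k,j}\in\mathbb R^r$ for its rows.

The matrix determinant lemma, applied to $\det(W_{k+1}-xW_{k_1})$, shows that (2.2) holds with $\zeta_{k,j}=z_{k,j}^2$. We use this version from now on, and set $\mathcal F_k=\sigma(\zeta_l:k_1\le l<k)$.

Nonzero eigenvalues are almost surely simple. Hence $\mathcal F_k$ is generated by $\mathcal E_k$ and the proportions in which the $\zeta_{l,j}$ belonging to the zero eigenvalue divide their sum. These proportions are Dirichlet vectors, independent of the data and of $U_k$. Replacing $\mathcal E_k$ by $\mathcal F_k$ therefore changes neither $Z_k$ nor the conditional law of $(v_k,R_k)$.

We need four lemmas. The first three are proved in Appendix B.

**Lemma 3.1** (Spectrum). *Let $A_k$ be the event that all eigenvalues of $F_k$ are within $\varepsilon_p$ of $J_{s_k}$ and that their empirical distribution is within Lévy distance $\varepsilon_p$ of $\mu_{s_k}$. If $\varepsilon_p\to0$ slowly enough, then*

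$$\mathbb P_0\Big(\bigcap_{k\ge k^\star}A_k\Big)\to1,\qquad \mathbb P_1\Big(\bigcap_{k^\star\le k\le Tp}A_k\Big)\to1.$$

*For $s>t_c$, an extreme eigenvalue of $F_{\lfloor sp\rfloor}$ converges in $\mathbb P_1$-probability to a point outside $J_s$.*

**Lemma 3.2** (Integrals). *For positive $a,b\in(\omega_-,\omega_+)$, the function $\phi_{s,a}$ is positive and finite on $J_s$, and*

$$\int\phi_{s,a}\,d\mu_s=1,\qquad\int\phi_{s,a}\phi_{s,b}\,d\mu_s=1+\frac{(a-1)(b-1)}{Q_s(a,b)}.$$

*With $d_s(x)=1/(c_2+c_1x)$ and $\gamma_s(a)=(1-a)/\{c_1a\,d_s(a)\}$, we also have*

$$\frac1{\phi_{s,a}}=1-\gamma_s(a)\{d_s-d_s(a)\}\ \text{ on }J_s,\qquad\int\{d_s-d_s(a)\}\,\phi_{s,a}\,d\mu_s=0.\tag{3.1}$$

Write $\nu=k-p+1$. Let $\pi_k$ be the law of $g/\chi_\nu$, where $g\sim N(0,I_p)$ and $\chi_\nu^2$ is an independent chi-square variable with $\nu$ degrees of freedom.

**Lemma 3.3** (One-step law). *Under $\mathbb P_0$, the vector $z_k$ has law $\pi_k$ and is independent of $\mathcal F_k$. The same holds under $\mathbb P_1$ for $k<k^\star$. For $k\ge k^\star$, its $\mathbb P_1$-law given $(\mathcal F_k,v_k,R_k)$ is that of*

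$$v_kx+\sqrt{1+|x|^2}\,(I-v_kv_k^\top)\,g/\chi_\nu,\qquad x\sim N(0,R_k^{-1/2}\Omega R_k^{-1/2}),\tag{3.2}$$

*with $x$, $g$ and $\chi_\nu$ independent.*

Let $L_k$ be the conditional density of $\zeta_k$ given $\mathcal F_k$ under $\mathbb P_1$, relative to its null law. We regard $L_k$ and $\Delta_k$ as $\mathcal F_k$-measurable functions of $z_k$. Let $\Upsilon(x)=x^2$ for $|x|\le1$ and $\Upsilon(x)=2|x|-1$ otherwise. This function is convex, and

$$\Upsilon(x)\le\min(x^2,2|x|),\qquad \Upsilon(x+y)\le2\Upsilon(x)+2\Upsilon(y).$$

**Lemma 3.4** (One-step expansion). *We have*

$$\sum_{k^\star\le k<K}\mathbb E_1\Big[\mathbf 1_{A_k}\int\Upsilon(L_k-1-\Delta_k)\,d\pi_k\Big]\to0.$$

This is the main estimate. Its proof occupies Sections 5 and 6.

### 3.1 The CUSUM under the null

For $b\in\mathbb R^p$, put $\mathcal S(b)=\frac12\sum_jb_j\{(\nu-2)z_j^2-1\}$. The moments of $g$ and $\chi_\nu^{-2}$ give

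$$\int\mathcal S(b)\,d\pi_k=0,\qquad\int\mathcal S(b)^2d\pi_k=\frac{(\nu-2)|b|^2+(\sum_jb_j)^2}{2(\nu-4)}\le C|b|^2,\qquad\int\mathcal S(b)^4d\pi_k\le C|b|^4.\tag{3.3}$$

We have $\Delta_k=\mathcal S(b^\circ)$ with $b_j^\circ=\psi_{s_k}(\lambda_{k,j})/p$. By Lemma 3.2 and compactness, $|\psi_s|\le C/s$. Hence the second and fourth conditional moments of $\Delta_k$ are at most $Cp/k^2$ and $Cp^2/k^4$.

Since $\eta_i+1/s=(1-1/s)\theta_i$, Lemma 3.2 gives $\int\psi_s\,d\mu_s=(1-1/s)\sum_i\theta_i$. It then gives, on $A_k$ and with $s=s_k$,

$$p\int\Delta_k^2\,d\pi_k=\frac12\Big\{\operatorname{Var}_{\mu_s}(\psi_s)+\frac s{s-1}\Big(\int\psi_s\,d\mu_s\Big)^2\Big\}+o(s^{-2})=V'(s)+o(s^{-2}).$$

In particular $V'(s)\le C/s^2$, so $V(T)<\infty$. Lemma 3.1 and the martingale functional central limit theorem give the null limit of $\Psi$. When $T=\infty$, Doob's inequality controls the tail, since the increments after time $T'p$ have total variance $O(1/T')$.

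For $k^\star\le k<K$, let $\tilde\Delta_k$ be $\Delta_k\mathbf 1\{|\Delta_k|\le1/4\}$ minus its $\pi_k$-mean. For all other $k$, put $\tilde\Delta_k=0$. Then $|\tilde\Delta_k|\le1/2$, and the fourth moment bound gives

$$\sum_{k^\star\le k<K}\int(\tilde\Delta_k-\Delta_k)^2d\pi_k=O(1/p).\tag{3.4}$$

Define $\tilde Z_k=\prod_{l<k}(1+\tilde\Delta_l)$ and the probability measure $d\tilde{\mathbb P}=\tilde Z_K\,d\mathbb P_0$. We have $\sum_k\mathbb E_0|\tilde\Delta_k|^3\to0$. By the fourth moment bound, the partial sums of $\tilde\Delta_k^2$ are uniformly close to their compensators. Expanding the logarithm gives

$$\sup_{k^\star\le k\le Tp}\big|\log\tilde Z_k-\Psi_k+\tfrac12V(s_k)\big|\to0\quad\text{in }\mathbb P_0\text{-probability}.\tag{3.5}$$

### 3.2 Comparison with the alternative

It suffices to prove that

$$d_{\rm TV}(\mathbb P_1,\tilde{\mathbb P})\to0\quad\text{on }\bigvee_{k\le Tp}\mathcal F_k.\tag{3.6}$$

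Indeed, Doob's inequality for the $\mathbb P_0$-martingale $Z_k-\tilde Z_k$ then gives $\sup_{k\le Tp}|Z_k-\tilde Z_k|\to0$ in probability. By (3.5), $\sup_k|\log\tilde Z_k|$ is tight, so (3.5) also holds for $Z_k$. Le Cam's first and third lemmas give mutual contiguity and the shifted limit for $\tilde{\mathbb P}$, and (3.6) transfers both to $\mathbb P_1$.

For $x\ge0$ and $y\ge1/2$ we have $(\sqrt x-\sqrt y)^2\le2\Upsilon(x-y)$. Lemmas 3.1 and 3.4, together with (3.4), therefore yield

$$\sum_{k<K}\int\Big(\sqrt{L_k}-\sqrt{1+\tilde\Delta_k}\Big)^2d\pi_k\to0\quad\text{in }\mathbb P_1\text{-probability}.$$

Lemma A.2 now gives (3.6) on $\mathcal F_K$. This proves the theorem for $T<\infty$.

### 3.3 The infinite horizon

It remains to show that the path after time $K=p^{10}$ adds no information. For this step, transform the data so that $\Sigma_1=I$, and let $\mathbb P_0$ be the standard Gaussian law. Write $(y_1,\dots,y_K)=W_K^{1/2}H$, and let $H_\star$ consist of the first $k^\star$ columns of $H$. The likelihood ratio of all the data is $\exp\{\text{const}+\mathsf q(W_K^{1/2}H_\star)\}$, where $\mathsf q$ is a quadratic form of bounded norm.

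Consider the events

$$E_1=\{\|W_K/K-I\|\le p^{-3}\},\qquad E_2=\{K\|H_\star\|_F^2\le Cp^2\}.$$

Both have probability tending to one under either law. On $E_1\cap E_2$ we have $\mathsf q(W_K^{1/2}H_\star)=\mathsf q(\sqrt KH_\star)+O(1/p)$. Put $f(H)=\mathbf 1_{E_2}\exp\{\text{const}+\mathsf q(\sqrt KH_\star)\}$. Since $W_K$ and $H$ are independent under $\mathbb P_0$,

$$\mathbb P_0(E_1)\,\mathbb E_0f(H)=(1+o(1))\,\mathbb P_1(E_1\cap E_2)\to1.$$

It follows that $\mathbb E_0|d\mathbb P_1/d\mathbb P_0-f(H)|\to0$.

Write $U_K=W_K^{-1/2}O$. The orthogonal matrix $O$ and the field $\mathcal F_K$ are determined by $H$ and independent randomization. Under $\mathbb P_0$, the sequence $(W_K^{-1/2}y_l)_{l>K}$ is independent of these, and its law is invariant under a common rotation. Hence $(U_K^\top y_l)_{l>K}$ is independent of $(H,\mathcal F_K)$.

The variables $(\zeta_k)_{k\ge K}$ are determined by this last sequence, $\lambda_K$ and fresh randomization. They are therefore conditionally independent of $H$ given $\mathcal F_K$, so $\mathbb E_0[f(H)\mid\mathcal F_\infty]$ is $\mathcal F_K$-measurable. The density $\tilde Z_K$ is also $\mathcal F_K$-measurable. Thus (3.6) extends from $\mathcal F_K$ to $\mathcal F_\infty$. ∎

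## 4 Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* By (3.6) we may replace $\mathbb P_1$ by $\tilde{\mathbb P}$. By (3.5), $\log\tilde Z_K$ converges under $\mathbb P_0$ to $N(-V(T)/2,V(T))$. The Neyman–Pearson lemma gives the upper bound.

For the lower bound, fix $\alpha'<\alpha$. Stop at $K$ if $\Psi_K>\Phi^{-1}(1-\alpha')\sqrt{V(T)}$, and never stop otherwise. By Theorem 2.1, this rule has level $\alpha$ for large $p$, and its power tends to $\Phi(\Phi^{-1}(\alpha')+\sqrt{V(T)})$. Now let $\alpha'\uparrow\alpha$. If $V(T)=0$, any test of size $\alpha$ at time $K$ attains the bound. ∎

*Proof of Theorem 2.3.* The first claim of (i) follows from contiguity. Lemma 3.1 under $\mathbb P_0$, with $n$ in place of $k^\star$, shows that $\hat k_{\rm out}$ has vanishing false alarm probability. The first claim therefore applies to it. The last part of Lemma 3.1 gives $\mathbb P_1(\hat k_{\rm out}\le sp)\to1$ for $s>t_c$.

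For (ii), observe that

$$Q_s(a,b)=\frac{1-c_1}2\{(\omega_+-a)(b-\omega_-)+(\omega_+-b)(a-\omega_-)\}.$$

So a denominator in (2.4) vanishes at $t_c$ exactly when $\sigma_i=\sigma_{i'}$ and $a_i(t_c)\in\{\omega_-,\omega_+\}$. There is at least one such pair.

For such an $i$ we have $\eta_i\ne0$. Otherwise $\sigma_i=1/(1-1/t^\star)\in\mathcal O$, and this spike would never become critical. The corresponding term of the integrand is therefore at least $c/(t_c-s)$ near $t_c$, while the terms with nonvanishing denominators stay bounded. Hence $V(t)\to\infty$.

Ville's inequality gives the level of $\hat k_\alpha$, and Theorem 2.1 gives its limit law. Since $Z_k=1$ for $k\le k^\star$, we have $\hat k_\alpha>k^\star$. Finally,

$$\mathbb P_1(\hat k_\alpha<\hat k_{\rm out})\ge\mathbb P_1(\hat k_\alpha\le tp)-\mathbb P_1(\hat k_{\rm out}\le tp).$$

Let $p\to\infty$ and then $t\uparrow t_c$. ∎

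## 5 Proof of Lemma 3.4

Fix $\delta=1/20$, and let

$$G_k=\big\{\|R_l-\mathbb E_1R_l\|\le p^\delta\sqrt l\ \text{ for }l=k_1\text{ and }l=k\big\},\qquad\mathcal B_k=\sigma(\lambda_k,R_{k_1},R_k).$$

By Bernstein's inequality, $\mathbb P_1(G_k^c)$ is negligible. Let $M_{k,j}$ be the $r\times r$ diagonal matrix with entries $\phi_{s_k,a_i(s_k)}(\lambda_{k,j})$. The next lemma describes the hidden state and is proved in Section 6.

**Lemma 5.1.** *(a) For $k^\star\le k\le K$, on $A_k\cap G_k$,*

$$\mathbb P_1(p|v_{k,j}|^2>x\mid\mathcal B_k)\le Ce^{-cx}\qquad\text{for all }j\text{ and }x>0.$$

*(b) The quantity*

$$q_k=\frac1p\sum_j\mathbb E_1\Big[\mathbf 1_{A_k}\big\|\mathbb E_1(p\,v_{k,j}v_{k,j}^\top\mid\mathcal E_k)-M_{k,j}\big\|_F^2\Big]$$

*is bounded for $k^\star\le k\le K$. It tends to zero uniformly over $k^\star\le k\le T'p$, for every finite $T'\le T$.*

### 5.1 Averaging over the signs

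We drop the index $k$ from $v_k$, $z_k$ and $R_k$. Put $\vartheta_k=p/k+k^{-1/2}$, so that $\sum_{k^\star\le k<K}\vartheta_k^2\le Cp$. Let

$$G_k'=G_k\cap\{\max_j|v_j|^2\le p^{-1+\delta}\}.$$

By Lemma 5.1(a), $\mathbb P_1(A_k\setminus G_k')$ is negligible. Define

$$w=\sqrt\nu\,z,\qquad\xi=v^\top w,\qquad\Xi=\sum_jw_j^2v_jv_j^\top,$$

$$\hat\eta=\nu R^{-1/2}\Omega R^{-1/2}-I,\qquad\kappa=I-(I+\hat\eta)^{-1}.$$

Since $\mathbb E_1R=k^\star I+(k-k^\star)\Omega$, on $G_k$ we have

$$\hat\eta=\operatorname{diag}(\eta_i(s_k))+o(p/k)+O(p^\delta k^{-1/2}).\tag{5.1}$$

Consequently $\|\hat\eta\|+\|\kappa\|\le C\min(1,p^\delta\vartheta_k)$ and $\kappa\preceq(1-c_0)I$ for some constant $c_0\in(0,1)$.

In dimension $d$, the vector $g/\chi_\nu$ has density

$$\frac{\Gamma((\nu+d)/2)}{\pi^{d/2}\Gamma(\nu/2)}(1+|z|^2)^{-(\nu+d)/2}.$$

Using this with $d=p-r$ and $d=p$, we find that the density of (3.2) relative to $\pi_k$ is

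$$\ell(z)=C_k\Big(\frac{\nu+|w|^2}k\Big)^{r/2}\det(I+\hat\eta)^{-1/2}\Big(1+\frac{|\xi|^2}\nu\Big)^{\nu/2}e^{-\xi^\top(I+\hat\eta)^{-1}\xi/2},\tag{5.2}$$

where $C_k=(k/2)^{r/2}\,\Gamma(\frac{k-r+1}2)/\Gamma(\frac{k+1}2)=1+O(1/k)$. The relative density of the squared coordinates is $\bar\ell(z)=\mathbb E_D\,\ell(Dz)$. Thus $L_k(z)=\mathbb E_1[\bar\ell(z)\mid\mathcal F_k]$.

Work on $G_k'$, and consider the sign-invariant set

$$\mathcal T=\Big\{\max_jw_j^2\le p^\delta,\quad\big||w|^2-p\big|\le p^{1/2+\delta},\quad\|\Xi-I\|\le p^{-1/2+\delta}\Big\}.$$

Its complement has negligible measure under both $\pi_k$ and $\ell\pi_k$. To see this, note that under either law $w=\varsigma g+v\xi'$ with $g\sim N(0,I_p)$. Outside a negligible event, $|\varsigma-1|\le p^{-1/2}\log p$ and $|\xi'|+\max_j|g_j|\le\log p$. Then $\max_j|w_j^2-g_j^2|\le Cp^{-1/2+\delta/2}\log^2p$. The claim now follows from Bernstein's inequality for $g$, since $\sum_jv_jv_j^\top=I$ and $\sum_j|v_j|^4\le rp^{-1+\delta}$.

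Fix $z\in\mathcal T$. The product of the last two factors in (5.2) equals $e^{\xi^\top\kappa\xi/2}(1+O(|\xi|^4/\nu))$, uniformly in $\xi$. We must average it over $\xi=\sum_jD_{jj}w_jv_j$.

Replace the signs one at a time by standard Gaussians, which have the same first three moments. Every intermediate sum, including those in the integral form of the Taylor remainder, is sub-Gaussian with covariance proxy at most $\Xi$. It therefore satisfies

$$\mathbb Ee^{b|\xi|^2/2}\le\det(I-b\,\Xi)^{-1/2}\le C_b\qquad\text{for fixed }b\in(0,1).$$

The fourth derivatives of $e^{\xi^\top\kappa\xi/2}$ are bounded by $C\|\kappa\|e^{(1-c_0/2)|\xi|^2/2}$. By Hölder's inequality, the total replacement error is at most

$$C\|\kappa\|\sum_jw_j^4|v_j|^4\le C\vartheta_kp^{-1+4\delta}.$$

The same exponential bound shows that the term $O(|\xi|^4/\nu)$ contributes $O(1/k)$.

The Gaussian average is $\det(I-\kappa\Xi)^{-1/2}$, and $(I+\hat\eta)(I-\kappa\Xi)=I-\hat\eta(\Xi-I)$. Hence, on $\mathcal T$,

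$$\begin{aligned}\bar\ell(z)&=\Big(1+\frac{|w|^2-p}k\Big)^{r/2}\det\{I-\hat\eta(\Xi-I)\}^{-1/2}+O(\vartheta_kp^{-1+4\delta})\\&=1+\mathcal S(\hat b)+O(\vartheta_kp^{-1+4\delta}),\qquad\qquad\hat b_j=v_j^\top\hat\eta\,v_j+\frac rk.\end{aligned}\tag{5.3}$$

The second line is a first-order Taylor expansion. The change from $\nu$ to $\nu-2$ in $\mathcal S$ is absorbed by the error term.

### 5.2 Averaging over the hidden state

Off $\mathcal T$ and off $G_k'$, we use $\Upsilon(x)\le2|x|$. Together with (3.3) and (5.3), this gives

$$\mathbb E_1\Big[\mathbf 1_{A_k}\int\Upsilon\big(\bar\ell-1-\mathcal S(\hat b\mathbf 1_{G_k'})\big)\,d\pi_k\Big]\le C\vartheta_k^2p^{-2+8\delta}+\text{negligible}.$$

The sum of these bounds over $k<K$ is $O(p^{-1+8\delta})=o(1)$. By Jensen's inequality, the same bounds hold for $L_k-1-\mathcal S(\bar b)$, where $\bar b=\mathbb E_1[\hat b\mathbf 1_{G_k'}\mid\mathcal F_k]$.

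It remains to compare $\bar b$ with

$$b_j^\circ=\frac1p\operatorname{Tr}\{\operatorname{diag}(\eta_i(s_k))M_{k,j}\}+\frac r{ps_k}.$$

Lemma 5.1(a) gives $\mathbb E_1[\mathbf 1_{A_k}\sum_j|v_j|^4]\le C/p$. Using (5.1) and $\eta_i(s_k)=O(p/k)$, we obtain

$$\mathbb E_1\big[\mathbf 1_{A_k}|\bar b-b^\circ|^2\big]\le\frac{Cp}{k^2}\{q_k+o(1)\}+\frac{Cp^{2\delta-1}}k+\text{negligible}.$$

By Lemma 5.1(b), the sum over $k^\star\le k<K$ tends to zero. When $T=\infty$, the terms $pq_k/k^2$ with $k>T'p$ contribute $O(1/T')$, and we let $T'\to\infty$. Finally, (3.3) gives $\int\Upsilon(\mathcal S(\bar b)-\Delta_k)\,d\pi_k\le C|\bar b-b^\circ|^2$, which completes the proof. ∎

## 6 Proof of Lemma 5.1

### 6.1 The hidden state at a fixed time

Put $s=s_k$ and $d_j=(k-k_1)/(p\rho_{k,j})$. By the definition of $U_k$,

$$\sum_jd_j\,v_{k,j}v_{k,j}^\top=\beta:=\frac{k-k_1}pR_k^{-1/2}R_{k_1}R_k^{-1/2}.\tag{6.1}$$

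Under $\mathbb P_0$, the matrix $W_k^{1/2}U_k$ is Haar orthogonal and independent of $(\lambda_k,W_k)$. So $v_k$ is a uniform frame, independent of $(\lambda_k,R_k)$. By rotation invariance within each of the two samples, the likelihood ratio of $(W_{k_1},W_k)$ depends only on $(R_{k_1},R_k)$. Under both hypotheses, the law of $v_k$ given $\mathcal B_k$ is therefore the uniform law conditioned on (6.1).

Equivalently, $(\sqrt p\,v_{k,j})_j$ has the law of independent standard Gaussian vectors $g_j\in\mathbb R^r$ conditioned on

$$\mathsf T:=\sum_j(g_jg_j^\top,\ d_jg_jg_j^\top)=(pI,\ p\beta).\tag{6.2}$$

We compare this law with a product law by exponential tilting, in the manner of Diaconis and Freedman (1988).

Work on $A_k\cap G_k$. There $d_j=d_s(\lambda_{k,j})+o(1)$ and $\beta=\operatorname{diag}(d_s(a_i))+o(1)$. Let $\beta_i=d_s(a_i)+o(1)$ be the eigenvalues of $\beta$, and consider the function

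$$\gamma\longmapsto\frac1p\sum_j\frac{d_j-\beta_i}{1-\gamma(d_j-\beta_i)}.$$

By (3.1), its value at $\gamma_s(a_i)$ is $o(1)$. In a fixed neighborhood of that point, the denominators lie between positive constants. The derivative there is at least $c$, because $\mu_s$ is not a point mass. Hence the function has a root $\hat\gamma_i=\gamma_s(a_i)+o(1)$.

Let $\hat M_j$ have the eigenvectors of $\beta$ and the eigenvalues $\{1-\hat\gamma_i(d_j-\beta_i)\}^{-1}$. The root equation and continuity of the matrix functional calculus give

$$\sum_j\hat M_j=pI,\qquad\sum_jd_j\hat M_j=p\beta,\qquad\max_j\|\hat M_j-M_{k,j}\|=o(1).\tag{6.3}$$

Now take independent $g_j\sim N(0,\hat M_j)$. Since $\hat M_j^{-1}$ is affine in $d_j$, their joint density is a function of $\mathsf T$. The conditional law given (6.2) is thus unchanged, and the conditioning value is now $\mathbb E\mathsf T$.

Let $\mathcal J$ be the set of odd indices or the set of even indices, and let $\mathsf T_{\mathcal J}$ be the corresponding part of $\mathsf T$. On $A_k$, the set $\mathcal J$ contains $cp$ disjoint pairs with $|d_j-d_{j'}|\ge c$. So at a pair of symmetric matrices $(P,P')$, the characteristic function of $p^{-1/2}\mathsf T_{\mathcal J}$ has modulus at most

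$$\prod_{j\in\mathcal J}\Big(1+\frac cp\|P+d_jP'\|^2\Big)^{-1/4}\le\Big(1+\frac{c'}p(\|P\|^2+\|P'\|^2)\Big)^{-c'p}.$$

For large $p$, the right side is dominated by a fixed integrable function. Thus $p^{-1/2}\mathsf T_{\mathcal J}$ has a continuous density bounded by $C$.

The same domination holds for $p^{-1/2}(\mathsf T-\mathbb E\mathsf T)$. Along any subsequence on which its covariance converges, Lyapunov's theorem and Fourier inversion show that its density at zero converges to that of a nondegenerate Gaussian. This density at zero is therefore at least $c$.

By Bayes' formula, on $A_k\cap G_k$,

$$\operatorname{Law}\big((\sqrt p\,v_{k,j})_{j\in\mathcal J}\mid\mathcal B_k\big)\ \le\ C\bigotimes_{j\in\mathcal J}N(0,\hat M_j).\tag{6.4}$$

This proves (a). Since $|v_{k,j}|\le1$ and $\mathbb P_1(G_k^c)$ is negligible, it also gives

$$\mathbb E_1\big[\mathbf 1_{A_k}(p|v_{k,j}|^2)^4\big]\le C.\tag{6.5}$$

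In particular, $q_k$ is bounded.

### 6.2 Revealing the path backwards

Let $k^\star\le k\le T'p$. Let $\mathcal I_k$ be the conditional mutual information of $v_k$ and $\mathcal E_k$ given $\mathcal B_k$, under $\mathbb P_1$. We claim that

$$\mathcal I_k=o(p).\tag{6.6}$$

For $k_1<l\le k$, put

$$m=l-k_1,\qquad Y=(y_{k_1+1},\dots,y_l),\qquad\mathcal H_l=\sigma(W_{k_1},W_l,W_{l+1},\dots,W_k,U_l,U_k).$$

Define $Y_0$ by requiring $U_l^\top Y_0$ to be the $p\times m$ rectangular diagonal matrix with entries $(1-1/\rho_{l,j})^{1/2}$. Then $Y_0Y_0^\top=YY^\top$, so $Y=Y_0O$ for an orthogonal $O$, which we choose uniformly among the solutions. Under $\mathbb P_0$, the matrix $O$ is Haar and independent of $\mathcal H_l$.

Let $u$ be the last column of $O$. Since $W_{l-1}=W_l-Y_0uu^\top Y_0^\top$, the spectrum $\lambda_{l-1}$ is a function of $\lambda_l$ and $(u_j^2)_j$. Let $\bar\varrho_l$ be the $\mathbb P_1$-conditional density of $(u_j^2)_j$ given $\mathcal H_l$, relative to its null law.

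The variables $v_k,R_{k_1},R_k,\lambda_l,\dots,\lambda_k$ are all $\mathcal H_l$-measurable. The chain rule, convexity of relative entropy and data processing therefore give

$$\mathcal I_k\le\sum_{k_1<l\le k}\mathbb E_1\int\bar\varrho_l\log\bar\varrho_l\,du,\tag{6.7}$$

where $du$ is the uniform law on the sphere. For $l\le k^\star$, the likelihood ratio of $y_1,\dots,y_k$ is $\mathcal H_l$-measurable, so the term vanishes. We show that the other terms tend to zero uniformly. For these terms $m\asymp p$.

*The backward density.* Put $N=R_l-R_{k_1}$ and

$$\tilde v=Y_0^\top\Pi N^{-1/2}=(U_l^\top Y_0)^\top v_lR_l^{1/2}N^{-1/2}.$$

This is an $m\times r$ matrix with orthonormal columns. By part (a) and Lemma 3.1, its rows satisfy $\sum_j|\tilde v_j|^4\to0$ in probability, uniformly in $l$.

The likelihood ratio of the data is an $\mathcal H_l$-measurable factor times a function of $\Pi^\top Y=N^{1/2}\tilde v^\top O$. Under Haar measure, the law of $\tilde v^\top O$ given $u$ depends only on

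$$\tau=\tilde v^\top u=N^{-1/2}y',\qquad y'=\Pi^\top y_l.$$

So $u$ has a conditional density $\varrho(\tau)$, equal to the ratio of the densities of $\tau$ given $N$ under the two hypotheses. Moreover, $\bar\varrho_l(u)=\mathbb E_D\,\varrho(\tilde v^\top Du)$.

*Uniform integrability.* Let $f_l$ be the $\mathbb P_1$-density of $R_l-R_{k_1}$, and let $\varphi_\Omega$ be the $N(0,\Omega)$ density. Put $N_-=N-y'y'^\top$. Then

$$\varrho(\tau)=\frac{(\det N)^{1/2}\,\varphi_\Omega(y')\,f_{l-1}(N_-)}{f_l(N)\;C_m(1-|\tau|^2)^{(m-r-2)/2}},\qquad C_m\asymp m^{r/2}.$$

The matrix $N_-$ has an independent Wishart summand with $k^\star-k_1\asymp p$ degrees of freedom. Hence $f_{l-1}\le Cp^{-r(r+1)/4}$. Also $(1-|\tau|^2)^{-1}=1+y'^\top N_-^{-1}y'$. Therefore

$$\log\varrho(\tau)\le C+\tfrac12\log\det(N/m)+\tfrac m2\,y'^\top N_-^{-1}y'-\log\{p^{r(r+1)/4}f_l(N)\}.$$

The positive parts of the two middle terms are bounded in $L^2(\mathbb P_1)$, by Wishart and inverse Wishart moments.

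For the last term, let $f$ be the density of $X=p^{-1/2}(N-\mathbb E_1N)$. The expression in braces is $f(X)$. Since $X$ has bounded moments of every order, the Cauchy–Schwarz inequality with a polynomial weight gives $\mathbb E_1f(X)^{-1/2}=\int\sqrt f\le C$. So the positive part of this term is also bounded in $L^2$.

The function $x\log^2(e+x)$ is convex, and we conclude that

$$\mathbb E_1\int\bar\varrho_l\log^2(e+\bar\varrho_l)\,du\le\mathbb E_1\int\varrho\log^2(e+\varrho)\,du\le C.\tag{6.8}$$

*Convergence to one.* Fix $L>1$ and put $\varrho^L=\min(\varrho,L)$. Under $du$, the variance of $\mathbb E_D\,\varrho^L(\tilde v^\top Du)$ equals

$$\mathbb E_D\operatorname{Cov}\big(\varrho^L(\tilde v^\top u),\ \varrho^L(\tilde v^\top Du)\big).$$

A fixed number of coordinates of $\sqrt m\,u$ converge in total variation to independent standard Gaussians, as their explicit density shows. Hence $\sqrt m(\tilde v^\top u,\tilde v^\top Du)$ is within $o(1)$ in total variation of a pair of standard Gaussian vectors with cross-covariance $\tilde v^\top D\tilde v$. Furthermore,

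$$\mathbb E_D\|\tilde v^\top D\tilde v\|_F^2=\sum_j|\tilde v_j|^4\to0\quad\text{in probability}.$$

Since $\varrho^L\le L$, the variance above tends to zero in mean.

By (6.8), the truncation costs at most $C/\log^2L$ in $L^1$. Letting $L\to\infty$ gives $\mathbb E_1\int|\bar\varrho_l-1|\,du\to0$. By (6.8) again, $\bar\varrho_l\log\bar\varrho_l$ is uniformly integrable. So the terms of (6.7) tend to zero uniformly, which proves (6.6).

### 6.3 Proof of part (b)

Let $\mathcal B_k^+=\mathcal B_k\vee\mathcal E_k$. Let $\mathsf K$ be the relative entropy of the law of $v_k$ given $\mathcal B_k^+$ with respect to its law given $\mathcal B_k$. Then $\mathbb E_1\mathsf K=\mathcal I_k$.

On $A_k\cap G_k$, (6.4) shows that the law of $(\sqrt p\,v_{k,j})_{j\in\mathcal J}$ given $\mathcal B_k^+$ has relative entropy at most $\mathsf K+C$ with respect to $\bigotimes_{j\in\mathcal J}N(0,\hat M_j)$. Apply the Donsker–Varadhan inequality to the function

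$$h\sum_{j\in\mathcal J}\operatorname{Tr}P_j(g_jg_j^\top-\hat M_j),$$

where $h>0$ is small and the $P_j$ are $\mathcal B_k^+$-measurable symmetric matrices with $\|P_j\|_F\le1$. Under the product law, the logarithm of its exponential moment is at most $Cph^2$. Optimizing over the $P_j$ and adding the two choices of $\mathcal J$, we get

$$\frac1p\sum_j\big\|\mathbb E_1(p\,v_{k,j}v_{k,j}^\top\mid\mathcal B_k^+)-\hat M_j\big\|_F\le\frac{2(\mathsf K+C)}{ph}+Ch.$$

Take expectations, use (6.3) and (6.6), and let $h\downarrow0$. The contribution of $G_k^c$ is negligible. Since $A_k$ and $M_{k,j}$ are $\mathcal E_k$-measurable, Jensen's inequality gives

$$\frac1p\sum_j\mathbb E_1\Big[\mathbf 1_{A_k}\big\|\mathbb E_1(p\,v_{k,j}v_{k,j}^\top\mid\mathcal E_k)-M_{k,j}\big\|_F\Big]\to0.$$

Interpolating with the fourth moment bound (6.5) yields $q_k\to0$. ∎

## Appendix A. Auxiliary lemmas

**Lemma A.1** (Wang and Yao, 2017, Proposition 2.1 and Theorem 3.1). *Let $S_1,S_2$ be independent Gaussian sample covariance matrices whose dimension-to-sample ratios tend to $c_1\in(0,1)$ and $c_2>0$. Let their population covariances be $I$ and $\operatorname{diag}(a_1,\dots,a_r,1,\dots,1)$, with fixed $a_i>0$. Then the following hold in probability for $S_1^{-1}S_2$.*

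*(i) The empirical spectral distribution converges to the law $\mu_s$ with parameters $c_1,c_2$.*

*(ii) The largest eigenvalue tends to $\omega_+^2$ if $1<\max_ia_i\le\omega_+$, and to a strictly larger limit if $\max_ia_i>\omega_+$.*

*(iii) For $c_2<1$, the smallest eigenvalue tends to $\omega_-^2$ if $\omega_-\le\min_ia_i<1$, and to a strictly smaller limit if $\min_ia_i<\omega_-$.*

The next lemma is a discrete form of the Hellinger process bound of Kabanov et al. (1986).

**Lemma A.2.** *Let $P,\tilde P$ be laws of a finite sequence, with positive one-step conditional densities $L_k,\tilde L_k$. Put $h_k=\frac12\int(L_k^{1/2}-\tilde L_k^{1/2})^2$. For every $\varepsilon\in(0,1)$,*

$$d_{\rm TV}(P,\tilde P)\le P\Big(\sum_kh_k>\varepsilon\Big)+2\sqrt{2\varepsilon}.$$

*Proof.* Let $\tau$ be the first $k$ with $\sum_{l\le k}h_l>\varepsilon$. This time is predictable. Let $P'$ use $\tilde L_k$ for $k<\tau$ and $L_k$ afterwards.

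The product $\prod_{k<\tau}(\tilde L_k/L_k)^{1/2}/(1-h_k)$ has $P$-mean one, and $\prod_{k<\tau}(1-h_k)\ge1-\varepsilon$. So $P$ and $P'$ have Hellinger affinity at least $1-\varepsilon$, and $d_{\rm TV}(P,P')\le\sqrt{2\varepsilon}$. Since $P'$ and $\tilde P$ agree on $\{\tau=\infty\}$,

$$d_{\rm TV}(P',\tilde P)\le P'(\tau<\infty)\le P(\tau<\infty)+\sqrt{2\varepsilon}.\qquad∎$$

## Appendix B. Proofs

### B.1 Proof of Lemma 3.1

We treat $\mathbb P_1$; the null is the case $r=0$. First let $k/p\to s<\infty$, with $k\ge k^\star$. Put $N=R_k-R_{k_1}$, so that $N/(k-k_1)\to\operatorname{diag}(a_i(s))$ in probability.

Let $\tilde W$ be an independent Wishart matrix with $k-k_1$ degrees of freedom and covariance $\operatorname{diag}(a_1(s),\dots,a_r(s),1,\dots,1)$. Let $\tilde N$ be its upper $r\times r$ block. Given the first $r$ rows of the sample, the law of its Gram matrix depends only on the Gram matrix of those rows. Hence

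$$W_k-W_{k_1}\overset d=\Theta\tilde W\Theta^\top,\qquad\Theta=\operatorname{diag}(N^{1/2}\tilde N^{-1/2},I),\qquad\|\Theta-I\|\to0\text{ in probability}.$$

Since $\|S_1^{-1}\|$ and $\|\tilde W\|/p$ are bounded in probability, the conclusions of Lemma A.1 hold for $F_k$ with spikes $a_i(s)$. If no spike lies on one side of $1$, insert a spike $1\pm\varepsilon$ there. This moves the eigenvalues by $O(\varepsilon)$, and we let $\varepsilon\to0$. This proves the assertions at each fixed $s$, including the existence of an outlier for $s>t_c$.

For uniformity, note that $(k-k_1)\lambda_{k,j}$ is nondecreasing in $k$, and that $J_s$ and $\mu_s$ are continuous in $s$. A fine finite grid therefore handles every bounded time interval.

If $T=\infty$, the Gaussian bound on extreme singular values and a union bound give $\sup_{k\ge T'p}\|S_{2,k}-\Sigma_1\|\le C/\sqrt{T'}$ with probability tending to one. All later spectra are then within $C/\sqrt{T'}$ of the spectrum at time $\lceil T'p\rceil$. Let $T'\to\infty$. ∎

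### B.2 Proof of Lemma 3.2

Let $\mathcal D(x)$ be the denominator of $\phi_{s,a}$. Since $(1-c_1)\omega_\pm^2+1-c_2=2\omega_\pm$, we have $\mathcal D(\omega_\pm^2)=(a-\omega_\pm)^2>0$. If $c_2\ge1$, then also $\mathcal D(0)>0$. So the affine function $\mathcal D$ is positive on $J_s$.

Let $\ell_1,\ell_2$ be positive affine functions on $[A,B]$, and put $\alpha_i=\sqrt{\ell_i(A)}$ and $\beta_i=\sqrt{\ell_i(B)}$. Partial fractions give

$$\frac1{2\pi}\int_A^B\frac{\sqrt{(B-x)(x-A)}}{\ell_1(x)\ell_2(x)}\,dx=\frac{(B-A)^2}{2(\alpha_1+\beta_1)(\alpha_2+\beta_2)(\alpha_1\beta_2+\alpha_2\beta_1)}.$$

Apply this with $\ell_1(x)=x$ and $\ell_2=\mathcal D$. If $c_2<1$, it gives $\int\phi_{s,a}\,d\mu_s=1$. If $c_2>1$, the continuous part contributes $a/(a-1+c_2)$ and the atom contributes $(c_2-1)/(a-1+c_2)$. The total is again one. The case $c_2=1$ follows by continuity.

The first identity in (3.1) is checked by substitution. It says that $\phi_{s,a}-1=\gamma_s(a)\{d_s-d_s(a)\}\phi_{s,a}$. Integrating gives the second identity for $a\ne1$, and continuity gives it for $a=1$. The first identity also yields

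$$\frac{\gamma_s(b)}{\phi_{s,a}}-\frac{\gamma_s(a)}{\phi_{s,b}}=\frac{a-b}{c_1ab}\,Q_s(a,b),\qquad\text{while}\qquad\gamma_s(b)-\gamma_s(a)=\frac{a-b}{c_1ab}\,(c_2+c_1ab).$$

Multiply the left equation by $\phi_{s,a}\phi_{s,b}$ and integrate. For $a\ne b$ we obtain $\int\phi_{s,a}\phi_{s,b}\,d\mu_s=(c_2+c_1ab)/Q_s(a,b)$, which is the stated formula. The case $a=b$ follows by continuity. ∎

### B.3 Proof of Lemma 3.3

Split $X=(y_1,\dots,y_k)$ into its first $r$ rows $X'$ and its remaining rows $X''$. The latter are standard Gaussian and independent of $X'$. Put $H'=R_k^{-1/2}X'$ and $A=X''H'^\top$, and take the polar decomposition $X''-AH'=G^{1/2}H''$.

Given $X'$, the matrices $A$, $G$ and $H''$ are independent. The matrix $A$ is standard Gaussian, and $G$ is Wishart of dimension $p-r$ with $k-r$ degrees of freedom. We have

$$X=\Lambda H,\qquad\Lambda=\begin{pmatrix}R_k^{1/2}&0\\A&G^{1/2}\end{pmatrix},\qquad H=\begin{pmatrix}H'\\H''\end{pmatrix},\qquad HH^\top=I.$$

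For $l\le k$, the matrices $O_l=\Lambda^\top U_l$ are the uniformly chosen bases for the data $H$. Hence the field $\mathcal G=\sigma(X',H,O_l:l\le k)$ is independent of $(A,G,y_{k+1})$. It contains $\mathcal F_k$, and both $R_k$ and $v_k=O_k^\top\Pi$ are $\mathcal G$-measurable. The matrix $O_k$ is orthogonal.

Split $y_{k+1}=(y',y'')$ in the same way, and put $x=R_k^{-1/2}y'$. Then

$$z_k=O_k^\top\Lambda^{-1}y_{k+1}=O_k^\top\begin{pmatrix}x\\G^{-1/2}(y''-Ax)\end{pmatrix}.$$

Given $\mathcal G$ and $x$, we have $y''-Ax=\sqrt{1+|x|^2}\,g'$, where $g'$ is standard Gaussian and independent of $G$. The vector $G^{-1/2}g'$ is spherically symmetric, and $g'^\top G^{-1}g'$ has the law of $|g'|^2/\chi^2_{k-p+1}$. This proves (3.2). The same argument with $r=0$ covers $\mathbb P_0$ and the case $k<k^\star$. ∎
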